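# When Logical, Topological and Learning Complexity Coincide in Parametric Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric logic ranks the consequences of a theory by levels α and layers β. Martin, Sharma and Stephan related this ranking to the Borel hierarchy for formulas that every knowledge base decides, counting only those Borel representations that the language can express. They related it to learning up to the first layer of the second level. We remove these three restrictions. After one countable extension of the language, logical complexity is characterized both by ordinary Borel complexity and by classification, for all formulas and all countable α and β.

We then determine how large the extension has to be. For decided formulas of effectively given paradigms, the hyperarithmetical language suffices at all recursive levels and layers. No bounded part of that language does. Given such a part and a number n, some first-order sentence of arithmetic with a free predicate has countably many standard models, so that it can be verified in the limit, and yet lies above level n. This also strengthens Harrington's refutation of McLaughlin's conjecture.

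## 1 Introduction

A hypothesis can be hard to establish in three senses. It may be remote from the data in a hierarchy of inferences, its models may form a complicated set, or a learner may need many revisions to settle on it. The last two senses depend only on the possible worlds and on what can be observed. The first also depends on the language, since intermediate conclusions have to be written down. Any identification of the three must therefore say how much language is needed.

Martin, Sharma and Stephan [11] proved three results of this kind. Their Proposition 34 compares logical complexity with *hereditary* Borel complexity, in which every set used to build a Borel set must be defined by a formula. It applies to formulas decided by every knowledge base. Their Proposition 46 identifies the first level with classification under a mind change bound. Their Proposition 50 identifies the first layer of the second level with classification in the limit, after an extension of the language. The relation between topology and limit computation has since been developed for all countably based spaces, notably by Selivanov [15] and de Brecht [2, 3]. That work does not involve a language or the logical hierarchies.

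We prove the following.

1. In every paradigm, one countable extension of the language gives a three-way characterization for all formulas of the extended language, decided or not, at all countable levels and layers (Proposition 12 and Corollary 18). Heredity disappears. From the third level on, a compactness condition on background knowledge is needed.
2. If the class of worlds is $\Sigma^1_1$ and the set of data is hyperarithmetical, the hyperarithmetical language needs no extension for decided formulas at recursive levels and layers (Proposition 19). This fails for undecided formulas (Proposition 20).
3. In arithmetic with a free predicate, every language of bounded hyperarithmetical complexity overestimates the level of first-order sentences by arbitrarily large finite amounts (Corollary 28). Proposition 27 is a transfinite form of this result.

The first two results use the category argument of Saint Raymond [14] and de Brecht [2], and Louveau's separation theorem [9, 10]. The closest predecessor of the third is Harrington's theorem that a countable arithmetical set can have a member which is not an arithmetical singleton [6, 7, 16]. We make his jump inversion, in the form given by Simpson [16], respect a system of nested tree orders. The axioms for these orders come from Debs and Saint Raymond [4] and from Montalbán's true stages [12, 1].

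Sections 2 and 3 recall the framework. Section 4 deals with topology, Section 5 with learning, and Section 6 with the size of the language. Section 7 concludes.

## 2 General notation

Concatenation is written $\star$, and $\subseteq$ also denotes the initial segment (prefix) relation. The length of $\sigma$ is $|\sigma|$. Its prefix of length $n$ is $\sigma_{|n}$, which is $\sigma$ itself if $n>|\sigma|$.

Let $\beta$ be a nonnull ordinal. An ordinal $\gamma<\beta$ is *positive* if its parity is opposite to that of $\beta$, and *negative* otherwise. If $\gamma$ is negative, then $\gamma+1<\beta$. Given an increasing sequence of sets $(Y_\gamma)_{\gamma<\beta}$, the *index* of a point is the least $\gamma$, if any, such that $Y_\gamma$ contains it. The *difference* of the sequence is the set of points of positive index. The class of differences of such sequences of sets from $\Gamma$ is $D_\beta(\Gamma)$; see [8].

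We use Selivanov's Borel hierarchy [15]. The $\mathbf\Sigma^0_1$ sets are the open sets. For $\alpha>1$, the $\mathbf\Sigma^0_\alpha$ sets are the countable unions of sets $U\setminus U'$ with $U,U'\in\bigcup_{\alpha'<\alpha}\mathbf\Sigma^0_{\alpha'}$. On metrizable spaces this is the usual hierarchy. Lightface symbols denote the effective classes. For hyperarithmetical theory we refer to [13].

## 3 Logical paradigms

Following [11], a *paradigm* $\mathcal P=(\mathcal V,\mathcal L,\mathcal W,\mathcal D,\mathcal F)$ consists of a countable vocabulary, a countable fragment of $\mathcal L^{\mathcal V}_{\omega_1\omega}$, a class of structures, and two subsets of $\mathcal L$, the possible *data* and the possible *facts*. A fragment contains all first-order statements and is closed under substatements, substitution and the first-order operations. Members of $\mathcal L$ are *formulas*. A statement is true in a structure when its universal closure is.

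Let $\mathrm{Diag}(\mathfrak M)$ be the set of data true in $\mathfrak M$. The set $\mathcal B$ of *knowledge bases* consists of the sets $\mathrm{Diag}(\mathfrak M)\cup F$ with $\mathfrak M\in\mathcal W$, $F\subseteq\mathcal F$ and $\mathfrak M\models F$. A *minimal model* of $T\in\mathcal B$ is a model of $T$ in $\mathcal W$ whose diagram is $\subseteq$-minimal among such models.

**Notation 1** *For a statement $\varphi$, let $\bar\varphi$ be the negation of its universal closure. Let $\|\varphi\|$ be the set of all $T\in\mathcal B$ such that $\varphi$ is true in every minimal model of $T$. We say that $T$ decides $\varphi$ if $T\in\|\varphi\|\cup\|\bar\varphi\|$, and that $\varphi$ is decided if every $T\in\mathcal B$ decides it. For finite $K,H\subseteq\mathcal L$, put*
$$N(K,H)=\{T\in\mathcal B: K\subseteq T \text{ and } T\in\|\psi\| \text{ for all }\psi\in H\}.$$
*For $K\subseteq T$, put $T[K]=(T\cap\mathcal D)\cup K$.*

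We give $\mathcal B$ the topology with base the sets $N(K,\emptyset)$. The minimal models of $T\in\mathcal B$ are its models in $\mathcal W$ with diagram $T\cap\mathcal D$, and there is at least one. This gives the next property.

**Property 2** *The sets $\|\varphi\|$ and $\|\bar\varphi\|$ are disjoint. If $K\subseteq T\in\mathcal B$, then $T[K]\in\mathcal B$, and $T[K]\in\|\varphi\|$ implies $T\in\|\varphi\|$.*

The following restates Definitions 12 and 16 of [11].

**Definition 3** *For $\alpha\ge1$, $\beta\geq 0$ and $\varphi\in\mathcal L$, define sets $\|\varphi\|_{\alpha,\beta}$ by recursion. Let $\Lambda_{<\alpha}(T)$ be the set of $\psi\in\mathcal L$ such that $T\in\|\psi\|_{\alpha',\beta'}$ for some $\alpha'<\alpha$ and some $\beta'$. Then $T\in\|\varphi\|_{\alpha,\beta}$ iff $T\in\|\varphi\|$ and there are finite $K\subseteq T$ and $H\subseteq\Lambda_{<\alpha}(T)$ with*
$$N(K,H)\subseteq\|\varphi\|\cup\bigcup_{\gamma<\beta}\|\bar\varphi\|_{\alpha,\gamma}.$$
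*For $\beta\ge1$, the formula $\varphi$ is $\Sigma^{\mathcal P}_{\alpha,\beta}$ iff $\|\varphi\|=\bigcup_{\gamma<\beta}\|\varphi\|_{\alpha,\gamma}$.*

In [11], $T\in\|\varphi\|_{\alpha,\beta}$ is written $\varphi\in\Lambda^{\mathcal P}_{\alpha,\beta}(T)$. The classes $\Sigma^{\mathcal P}_{\alpha,\beta}$ increase lexicographically: to pass to a higher level, take $H=\{\varphi\}$. Results on the classes $\Pi^{\mathcal P}_{\alpha,\beta}$ and $\Delta^{\mathcal P}_{\alpha,\beta}$ follow by applying ours to $\bar\varphi$.

**Definition 4** *A statement $\varphi$ is* fact-compact *iff every $T\in\|\varphi\|$ has a finite subset $K$ with $T[K]\in\|\varphi\|$.*

This holds whenever $\mathcal F$ is finite or $\varphi$ is decided.

## 4 Connections with topology

### 4.1 Hierarchies over a fixed language

For an undecided formula, failure to infer $\varphi$ differs from inferring $\bar\varphi$. We therefore use differences that keep track of both.

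**Definition 5** *A $\beta$-*chain *for $\varphi$ is an increasing sequence $(Y_\gamma)_{\gamma<\beta}$ of subsets of $\mathcal B$ such that the bases of positive index lie in $\|\varphi\|$ and those of negative index lie in $\|\bar\varphi\|$. Its difference is thus $\|\varphi\|\cap\bigcup_\gamma Y_\gamma$. The chain is* full *if its difference is $\|\varphi\|$.*

**Definition 6** *Let $\tau_1$ be the topology of $\mathcal B$. For $\alpha>1$, let $\tau_\alpha$ be generated by $\tau_1$ and the differences of all chains of $\tau_{\alpha'}$-open sets, $\alpha'<\alpha$, for members of $\mathcal L$.*

The next result extends the comparison with hereditary complexity to all formulas. The chain built in its proof is Hausdorff's canonical one.

**Proposition 7** *Let $\alpha,\beta$ be nonnull ordinals.*

*(a) For $T\in\mathcal B$, the sets $N(K,H)$ with finite $K\subseteq T$ and $H\subseteq\Lambda_{<\alpha}(T)$ form a base of (not necessarily open) $\tau_\alpha$-neighbourhoods of $T$.*

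*(b) For $\varphi\in\mathcal L$, the set $\bigcup_{\gamma<\beta}\|\varphi\|_{\alpha,\gamma}$ is the largest difference of a $\tau_\alpha$-open $\beta$-chain for $\varphi$. So $\varphi$ is $\Sigma^{\mathcal P}_{\alpha,\beta}$ iff it has a full $\tau_\alpha$-open $\beta$-chain.*

*Proof.* We use induction on $\alpha$.

(a) If $\psi\in\Lambda_{<\alpha}(T)$, then by (b) at a lower level, $T$ lies in a $\tau_\alpha$-open subset of $\|\psi\|$. So the given sets are neighbourhoods of $T$. They are closed under finite intersections and include the basic $\tau_1$-neighbourhoods. Now let $T$ belong to a generator $\|\psi\|\cap O$, where $O$ is the union of a $\tau_{\alpha'}$-open chain for $\psi$ and $\alpha'<\alpha$. By (b) for $\alpha'$, we have $\psi\in\Lambda_{<\alpha}(T)$. By (a) for $\alpha'$, some admissible $N(K,H)$ is included in $O$. Then $N(K,H\cup\{\psi\})$ is included in the generator.

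(b) Let $O_\gamma(\psi)$ be the $\tau_\alpha$-interior of $\|\psi\|\cup\bigcup_{\gamma'<\gamma}\|\bar\psi\|_{\alpha,\gamma'}$. By (a),
$$\|\psi\|_{\alpha,\gamma}=\|\psi\|\cap O_\gamma(\psi).$$
By induction on $\gamma$, these sets depend only on the pair $(\|\psi\|,\|\bar\psi\|)$, so we may identify $\bar{\bar\varphi}$ with $\varphi$. The sets $O_\gamma(\psi)$ increase with $\gamma$. Also $O_{\gamma'}(\psi)\subseteq O_\gamma(\bar\psi)$ for $\gamma'<\gamma$, because $O_{\gamma'}(\psi)$ is an open subset of $\|\bar\psi\|\cup\|\psi\|_{\alpha,\gamma'}$. Put $\varphi_\gamma=\varphi$ for positive $\gamma$ and $\varphi_\gamma=\bar\varphi$ for negative $\gamma$.

Let $(Y_\gamma)$ be an open $\beta$-chain for $\varphi$. We show by induction that $Y_\gamma\subseteq O_\gamma(\varphi_\gamma)$. Let $T\in Y_\gamma$ have index $\gamma'$. If $\varphi_{\gamma'}=\varphi_\gamma$, then $T\in\|\varphi_\gamma\|$. Otherwise $\gamma'<\gamma$, and $T\in\|\varphi_{\gamma'}\|_{\alpha,\gamma'}$ by the inductive hypothesis. As $Y_\gamma$ is open, the inclusion follows. Hence the difference of the chain is included in $\bigcup_{\gamma<\beta}\|\varphi\|_{\alpha,\gamma}$.

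Conversely, the sets $Y_\gamma=O_\gamma(\varphi_\gamma)$ increase. Suppose that $T$ has index $\gamma$ and $T\notin\|\varphi_\gamma\|$. Then $T\in O_{\gamma'}(\overline{\varphi_\gamma})$ for some $\gamma'<\gamma$. One of $\gamma',\gamma'+1$ has parity opposite to that of $\gamma$; call it $\gamma''$. Then $\gamma''<\gamma$ and $T\in Y_{\gamma''}$, a contradiction. So $(Y_\gamma)$ is a chain for $\varphi$. For $\gamma<\beta$, the set $\|\varphi\|_{\alpha,\gamma}$ is included in $Y_\gamma$ if $\gamma$ is positive and in $Y_{\gamma+1}$ otherwise. It is therefore included in the difference. ∎

The choice of Borel hierarchy matters. In the text of [11] that we use, $\Sigma_2$ sets are countable unions of open sets and closed sets, and with that reading its Proposition 34 needs a correction. Take all standard structures for $\{\overline0,s,P\}$, with data $P(\overline n)$ and no facts. The sentence $P(\overline0)\wedge\neg P(\overline1)$ is $\Sigma^{\mathcal P}_{1,2}$, hence $\Sigma^{\mathcal P}_{2,1}$. Yet its set of models includes no nonempty open or closed set. Our proofs do not depend on the results of [11].

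**Lemma 8** *Let $\alpha$ be countable and let $O$ be $\tau_\alpha$-open. Then $O$ is $\mathbf\Sigma^0_\alpha$ in $\mathcal B$. Moreover, every $T\in O$ has a finite subset $K$ such that $T[K']\in O$ whenever $K\subseteq K'\subseteq T$.*

*Proof.* There are countably many sets $N(K,H)$. By Proposition 7(a), an open set of any of our topologies is a union of some of them. So every union of open sets equals a countable subunion, and only countably many indices occur in an open chain. The difference of a $\tau_{\alpha'}$-open chain is therefore a countable union of sets $Y_\gamma\setminus\bigcup_{\gamma'<\gamma}Y_{\gamma'}$, each of which is a difference of two $\tau_{\alpha'}$-open sets. The first claim follows by induction on $\alpha$.

The second property holds for $\tau_1$ and is preserved by unions and finite intersections. Let $T$ lie in a generator $\|\psi\|\cap O'$, where $O'$ is the union of the chain. Take $K$ for $O'$ by induction. Each $T[K']$ lies in $O'$, so it decides $\psi$. By Property 2 it cannot lie in $\|\bar\psi\|$. ∎

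### 4.2 Eliminating heredity

**Definition 9** *A* data statement *of class 1 is a countable disjunction of finite conjunctions of universal closures of data. A data statement of class $\alpha>1$ is a countable disjunction of statements $\chi\wedge\neg\chi'$, where $\chi,\chi'$ are data statements of classes below $\alpha$.*

Every $T\in\mathcal B$ decides every data statement, according to the truth assignment given by $T\cap\mathcal D$.

**Lemma 10** *If $\chi\in\mathcal L$ is a data statement of class $\alpha$, then $\|\chi\|$ is $\tau_\alpha$-open.*

*Proof.* This is clear for $\alpha=1$. Suppose that $\chi'\in\mathcal L$ is a data statement and $\|\chi'\|$ is $\tau_{\alpha'}$-open, with $\alpha'<\alpha$. Then $(\|\chi'\|,\mathcal B)$ is a full 2-chain for $\neg\chi'$, so $\|\neg\chi'\|$ is $\tau_\alpha$-open. Since $\mathcal L$ is closed under substatements, the lemma follows by induction. ∎

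**Definition 11** *Let $\alpha,\beta$ be nonnull and countable. A statement $\varphi$ has* Borel type $(\alpha,\beta)$ *iff $\|\varphi\|$ is $D_\beta(\mathbf\Sigma^0_\alpha)$ in $\mathcal B$ and is included in a $\mathbf\Sigma^0_\alpha$ set of bases that decide $\varphi$.*

Equivalently, $\varphi$ has a full $\beta$-chain of $\mathbf\Sigma^0_\alpha$ sets. To obtain one, intersect a sequence whose difference is $\|\varphi\|$ with the given $\mathbf\Sigma^0_\alpha$ set. Neither Borel type nor fact-compactness depends on $\mathcal L$.

**Proposition 12** *For every paradigm $\mathcal P$ there is a countable fragment $\mathcal L'\supseteq\mathcal L$ with the following property. Let $\mathcal P'=(\mathcal V,\mathcal L',\mathcal W,\mathcal D,\mathcal F)$. For all $\varphi\in\mathcal L'$ and all nonnull countable $\alpha,\beta$, the following are equivalent.*

- *$\varphi$ is $\Sigma^{\mathcal P'}_{\alpha,\beta}$.*
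- *$\varphi$ is fact-compact and has Borel type $(\alpha,\beta)$.*

*The first clause implies the second in every language.*

*Proof.* Assume the first clause, in any language. By Proposition 7, $\varphi$ has a full $\tau_\alpha$-open $\beta$-chain, and so $\|\varphi\|$ is $\tau_{\alpha+1}$-open. The two parts of Lemma 8 give the second clause.

For $Y\subseteq\mathcal B$ and finite $K\subseteq\mathcal D\cup\mathcal F$, put
$$Y^K=\{T\in\mathcal B:K\subseteq T\text{ and }T[K]\in Y\}.$$
If $Y$ is $\mathbf\Sigma^0_\alpha$, then $Y^K=N(K,\emptyset)\cap\|\chi\|$ for some data statement $\chi$ of class $\alpha$. Indeed, $K'\subseteq T[K]$ is equivalent to $K'\setminus K\subseteq T\cap\mathcal D$, and the operation $Y\mapsto Y^K$ commutes with unions and set differences.

Let $\varphi$ be fact-compact and have some Borel type. Let $(\alpha,\beta)$ be its lexicographically least type, witnessed by a full chain $(Y_\gamma)$. Choose a data statement as above for each $Y_\gamma^K$, and let $C_\varphi$ be the countable set of these statements. By Property 2, each $(Y^K_\gamma)_{\gamma<\beta}$ is a chain for $\varphi$. By fact-compactness, the differences of these chains cover $\|\varphi\|$.

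In any language that includes $C_\varphi\cup\{\varphi\}$, these chains are $\tau_\alpha$-open by Lemma 10. By Proposition 7(b), $\varphi$ is then in the logical class indexed by $(\alpha,\beta)$, and hence in all later ones.

Put $\mathcal L_0=\mathcal L$. Let $\mathcal L_{m+1}$ be the fragment generated by $\mathcal L_m$ and the sets $C_\varphi$ defined for $\varphi\in\mathcal L_m$. Then $\mathcal L'=\bigcup_m\mathcal L_m$ is as required. ∎

Let $\mathbb W$ be $\mathcal W$ with the topology generated by the sets of models of the data.

**Corollary 13** *A decided formula $\varphi\in\mathcal L'$ is $\Sigma^{\mathcal P'}_{\alpha,\beta}$ iff its models form a $D_\beta(\mathbf\Sigma^0_\alpha)$ subset of $\mathbb W$.*

*Proof.* We have $T\in\|\varphi\|$ iff $T\cap\mathcal D\in\|\varphi\|$, and $\mathfrak M\models\varphi$ iff $\mathrm{Diag}(\mathfrak M)\in\|\varphi\|$. One direction follows from the continuity of $\mathrm{Diag}$. For the other, each $\mathbf\Sigma^0_\alpha$ subset of $\mathbb W$ is defined by a data statement $\chi$ of class $\alpha$, and we replace it by $\|\chi\|$. ∎

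## 5 Connections with Inductive inference

### 5.1 Classifiers of higher order

Let $\Omega=\mathcal D\cup\mathcal F\cup\{\sharp\}$. For a sequence $e$ over $\Omega$, let $\mathrm{cnt}(e)$ be the set of formulas in $e$. An *environment* for $T$ is an $e\in\Omega^{\mathbb N}$ with $\mathrm{cnt}(e)=T$. The set $\mathrm{Env}(T)$ of these is a nonempty $G_\delta$ subset of $\Omega^{\mathbb N}$, hence a Polish space.

To reach the higher levels, we let a classifier ask whether simpler classifiers will ever say yes on the current environment. Classification with queries goes back to [5]. As in [11], no computability is required.

**Definition 14** *Let $\alpha$ be nonnull and countable. A* classifier of order $\alpha$ *consists of a partial function $f:(\Omega\times\{0,1\})^\star\rightharpoonup\{0,1\}$ and sets $Q_m\subseteq\Omega^{\mathbb N}$, $m\in\mathbb N$. Each $Q_m$ is either empty or the set of sequences on which some fixed classifier of lower order outputs 1 at least once.*

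*The* input *on $e$ is the sequence of pairs $(e(m),b_m)$, where $b_m=1$ iff $e\in Q_m$. The outputs are the values of $f$ on the prefixes of the input. A* history *is a prefix of the input on an environment for a member of $\mathcal B$.*

Classifiers of order 1 are ordinary classifiers. By induction on $\alpha$, the sets on which classifiers of order $\alpha$ output 1 at least once are exactly the $\mathbf\Sigma^0_\alpha$ subsets of $\Omega^{\mathbb N}$. Indeed, the sequences whose input has a given prefix form a $\mathbf\Sigma^0_\alpha$ set. Conversely, a $\mathbf\Sigma^0_\alpha$ set is a countable union of cylinders if $\alpha=1$, and of complements of sets of lower class if $\alpha>1$.

**Definition 15** *A classifier* positively classifies $\mathcal B$ with less than $\beta$ mind changes following $\varphi$ *iff the following hold.*

- *Ordinals $c(\eta)<\beta$ can be assigned to the histories $\eta$ in the domain of $f$ so that, for every history $\eta'\supseteq\eta$, $f(\eta')$ is defined and $c(\eta')\le c(\eta)$, with strict inequality if $f(\eta')\ne f(\eta)$.*
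- *On every environment for $T\in\mathcal B$, the final output is 1 only if $T\in\|\varphi\|$, and 0 only if $T\in\|\bar\varphi\|$. If $T\in\|\varphi\|$, there is an output.*

### 5.2 Logical complexity and classification

The next lemma is the category argument of [14] and [2]. We include the proof because Section 6 uses its explicit form. For a Borel set $U\subseteq\Omega^{\mathbb N}$ and $\sigma\in\Omega^\star$, let $U^\sigma$ be the set of $T\in\mathcal B$ such that $\{e\in U\cap\mathrm{Env}(T):\sigma\subset e\}$ is nonmeager in $\mathrm{Env}(T)$. Write $U^\Delta$ for $U^{()}$.

**Lemma 16** *(a) If $U$ is $\mathbf\Sigma^0_\alpha$, so is $U^\sigma$.*

*(b) Let $(U_\gamma)_{\gamma<\beta}$ be a countable increasing sequence of Borel sets. If $T$ has index $\gamma$ in $(U^\Delta_\gamma)$, then some environment for $T$ has index $\gamma$ in $(U_\gamma)$. If all environments for $T$ have an index, so does $T$.*

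*Proof.* (a) A sequence $\pi$ extends to an environment for $T$ iff $\mathrm{cnt}(\pi)\subseteq T$. If $U$ is the union of the cylinders over a set $C\subseteq\Omega^\star$, then $U^\sigma$ is the union of the sets $N(\mathrm{cnt}(\pi),\emptyset)$, where $\pi$ extends both $\sigma$ and a member of $C$. If $U=\bigcup_m(\Omega^{\mathbb N}\setminus V_m)$, the Baire property gives
$$U^\sigma=\bigcup_m\bigcup_{\pi\supseteq\sigma}\big(N(\mathrm{cnt}(\pi),\emptyset)\setminus V_m^\pi\big).$$
The claim follows by induction on $\alpha$.

(b) A countable union of meager sets is meager, and $\mathrm{Env}(T)$ is not meager in itself. ∎

**Proposition 17** *Let $\alpha,\beta$ be nonnull and countable. A statement $\varphi$ has Borel type $(\alpha,\beta)$ iff some classifier of order $\alpha$ positively classifies $\mathcal B$ with less than $\beta$ mind changes following $\varphi$.*

*Proof.* Let $(Y_\gamma)$ be a full chain of $\mathbf\Sigma^0_\alpha$ sets. Since $\mathrm{cnt}$ is continuous, there are $\mathbf\Sigma^0_\alpha$ sets $U_\gamma\subseteq\Omega^{\mathbb N}$ such that an environment for $T$ lies in $U_\gamma$ iff $T\in Y_\gamma$. Write each $U_\gamma$ as a countable union of pieces. These are cylinders if $\alpha=1$, and complements of sets of lower class otherwise. In the latter case, list those sets as $(Q_m)$.

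Let $c(\eta)$ be the least $\gamma$, if any, such that $\eta$ shows the sequence to be in a piece of $U_\gamma$. Output 1 if $c(\eta)$ is positive and 0 if it is negative. On an environment for $T$, the counter settles on the index of $T$, and there is no output if $T$ has no index. This classifier is as required.

Conversely, let $f$ and $c$ be given. Let $c^+(\eta)$ be whichever of $c(\eta),c(\eta)+1$ has parity opposite to that of $\beta$ if $f(\eta)=1$, and the same parity as $\beta$ if $f(\eta)=0$. Then $c^+$ decreases strictly when the output changes, and $c^+(\eta)<\beta$ when $f(\eta)=1$.

For $\gamma<\beta$, let $U_\gamma$ be the $\mathbf\Sigma^0_\alpha$ set of sequences whose input begins with a history $\eta$ such that $c^+(\eta)\le\gamma$. On an environment of index $\gamma$, the final output is 1 if $\gamma$ is positive and 0 otherwise. Every environment for a member of $\|\varphi\|$ has an index. By Lemma 16, $(U_\gamma^\Delta)$ is a full chain of $\mathbf\Sigma^0_\alpha$ sets for $\varphi$. ∎

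**Corollary 18** *Let $\mathcal P'$ be as in Proposition 12. For all $\varphi\in\mathcal L'$ and all nonnull countable $\alpha,\beta$, the following are equivalent.*

- *$\varphi$ is $\Sigma^{\mathcal P'}_{\alpha,\beta}$.*
- *$\varphi$ is fact-compact and has Borel type $(\alpha,\beta)$.*
- *$\varphi$ is fact-compact, and some classifier of order $\alpha$ positively classifies $\mathcal B$ with less than $\beta$ mind changes following $\varphi$.*

*Fact-compactness can be omitted if $\alpha\le2$. It cannot in general be omitted if $\alpha\ge3$.*

*Proof.* The equivalence follows from Propositions 12 and 17.

Let $\varphi$ have Borel type $(\alpha,\beta)$ with $\alpha\leq2$, and let $T\in\|\varphi\|$. There are open sets $O,O'$ such that $T\in O\setminus O'$ and all members of $O\setminus O'$ decide $\varphi$. Choose a finite $K\subseteq T$ with $N(K,\emptyset)\subseteq O$. Open sets are closed upwards under inclusion, so $T[K]\in O\setminus O'$. By Property 2, $T[K]\in\|\varphi\|$.

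For the last claim, take all standard structures for $\{\overline0,s,P\}$, with $\mathcal D=\emptyset$ and $\mathcal F=\{P(\overline n):n\in\mathbb N\}$. Then $\|\forall xP(x)\|=\{\mathcal F\}$ is a countable intersection of open sets. So $\forall xP(x)$ has Borel type $(3,1)$, but it is not fact-compact. ∎

Classification in the limit falls under the case $(\alpha,\beta)=(2,1)$. Suppose that an ordinary classifier converges to 1 on an environment for $T\in\mathcal B$ exactly when $T\in\|\varphi\|$. The sequences on which it converges to 1 form a $\mathbf\Sigma^0_2$ set $U$, and $\|\varphi\|=U^\Delta$.

## 6 The size of the language

### 6.1 The hyperarithmetical language

Let $\mathbb A=L_{\omega_1^{CK}}$. For a recursive vocabulary, let $\mathcal L_{\rm hyp}$ be the countable fragment $\mathcal L^{\mathcal V}_{\omega_1\omega}\cap\mathbb A$.

We use Louveau's separation theorem in the following form ([9, 10]; see [1, Theorem 5.2]). *Let $\alpha,\beta$ be nonnull recursive ordinals, and let $A_1,A_0\subseteq\mathbb N^{\mathbb N}$ be $\Sigma^1_1$. If some $D_\beta(\mathbf\Sigma^0_\alpha)$ set includes $A_1$ and is disjoint from $A_0$, then so does one with a hyperarithmetical $D_\beta(\mathbf\Sigma^0_\alpha)$ code.*

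**Proposition 19** *Suppose that $\mathcal L=\mathcal L_{\rm hyp}$, that $\mathcal D\in\mathbb A$, and that $\mathcal W$ is a $\Sigma^1_1$ set of structures with domain $\mathbb N$. For all nonnull recursive $\alpha,\beta$, a decided formula is $\Sigma^{\mathcal P}_{\alpha,\beta}$ iff it has Borel type $(\alpha,\beta)$.*

*Proof.* One direction is in Proposition 12. Let $\varphi$ be decided and of Borel type $(\alpha,\beta)$. Using an enumeration in $\mathbb A$, identify $\mathcal D\cup\{\sharp\}$ with an initial segment of $\mathbb N$. Let $A_1$ be the set of environments for diagrams of models of $\varphi$ in $\mathcal W$, and define $A_0$ likewise from $\bar\varphi$. Satisfaction is $\Delta^1_1$ on any set of statements that belongs to $\mathbb A$, so both sets are $\Sigma^1_1$. By continuity of $\mathrm{cnt}$, a $D_\beta(\mathbf\Sigma^0_\alpha)$ set separates $A_1$ from $A_0$.

Louveau's theorem gives an increasing sequence $(U_\gamma)_{\gamma<\beta}$ of $\mathbf\Sigma^0_\alpha$ sets, with codes in $\mathbb A$, whose difference separates them. Read the equations in the proof of Lemma 16(a) as a definition of data statements, with conjunctions of data in place of the sets $N(\mathrm{cnt}(\pi),\emptyset)$. This is a $\Sigma$-recursion on Borel codes, so it can be carried out in the admissible set $\mathbb A$. It yields data statements $\chi_\gamma\in\mathcal L_{\rm hyp}$ of class $\alpha$ such that $T\in\|\chi_\gamma\|$ iff $U_\gamma$ is nonmeager in $\mathrm{Env}(T\cap\mathcal D)$.

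The bases $T$ and $T\cap\mathcal D$ decide $\varphi$ in the same way. By Lemma 16(b), $(\|\chi_\gamma\|)$ is a full chain for $\varphi$. Now apply Lemma 10 and Proposition 7. ∎

**Proposition 20** *In some paradigm satisfying the hypotheses of Proposition 19, there is a fact-compact first-order sentence of Borel type $(2,1)$ that belongs to no class $\Sigma^{\mathcal P}_{\alpha,\beta}$.*

*Proof.* Let $\mathcal W$ consist of the expansions of the standard model of arithmetic by unary predicates $P$ and $Q$. Let the data be the sentences $P(\overline n)$ and $\neg P(\overline n)$, and let $\mathcal F=\emptyset$. Then $\mathcal B$ is the Cantor space. Kleene's $\mathcal O$ is a $\Pi^1_1$ singleton, so some first-order $\varphi$ holds for all $Q$ exactly when $P=\mathcal O$. Thus $\|\varphi\|=\{\mathcal O\}$, which is closed.

By induction, each $\tau_\alpha$ has a base of sets $\|\chi\|$ with $\chi$ a decided sentence of $\mathcal L_{\rm hyp}$. Indeed, a generator $\|\psi\|\cap O$ is the union of the sets $\|\chi\wedge\forall\psi\|$ with $\chi$ decided and $\|\chi\|\subseteq O$, and these conjunctions are decided. For decided $\chi$, the set $\|\chi\|$ is defined both by $\exists Q\,\chi$ and by $\forall Q\,\chi$, so it is $\Delta^1_1$. If $\varphi$ were $\Sigma^{\mathcal P}_{\alpha,\beta}$, then $\{\mathcal O\}$ would be $\tau_{\alpha+1}$-open, hence $\Delta^1_1$. But $\mathcal O$ is not hyperarithmetical. ∎

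### 6.2 Jump inversion for nested tree orders

This subsection develops the tools for the lower bound. Fix a recursive ordinal $\kappa\ge2$. Ordinals are identified with notations.

**Definition 21** *We define* nodes*, and relations $\le_i$ on them for $1\le i\le\kappa$. The empty sequence is a node and is its own only $\le_i$-predecessor. Let $\sigma$ be a node, $1\le j<\kappa$, $p\le|\sigma|$ and $\ell\in\mathbb N$, with $\sigma_{|p}\le_{j+1}\sigma$. Then $\nu=\sigma\star(j,p,\ell)$ is a node, with* label $\ell$*. Its $i$-*parent *is $\sigma$ if $i\le j$, and $\sigma_{|p}$ if $i>j$. We put $\rho\le_i\nu$ iff $\rho=\nu$ or $\rho$ is $\le_i$ the $i$-parent of $\nu$.*

Each $\le_i$ is a recursive tree order with root $()$, and $\le_1$ is $\subseteq$.

**Lemma 22** *(a) If $i\le i'$ and $\rho\le_{i'}\nu$, then $\rho\le_i\nu$.*

*(b) For limit $\lambda$, the relation $\le_\lambda$ is the intersection of the $\le_i$ with $i<\lambda$.*

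*(c) If $\rho\le_i\pi\le_i\nu$ and $\rho\le_{i+1}\nu$, then $\rho\le_{i+1}\pi$.*

*Proof.* For (a) and (c), use induction on $\nu=\sigma\star(j,p,\ell)$. We may assume $\rho\ne\nu$ in (a) and $\pi\ne\nu$ in (c). If the two parents of $\nu$ involved are given by the same clause, apply the inductive hypothesis to that parent. The remaining case of (a) is $i\le j<i'$. There the inductive hypothesis gives $\rho\le_{j+1}\sigma_{|p}\le_{j+1}\sigma$, and then $\rho\le_i\sigma$. The remaining case of (c) is $i=j$. There $\pi\le_i\sigma$ and $\rho\le_{i+1}\sigma_{|p}\le_{i+1}\sigma$, so the inductive hypothesis applies to $\sigma$.

For (b), only finitely many $j$ occur in a node. So the $i$-parents and $\lambda$-parents of its prefixes coincide for all large $i<\lambda$. ∎

A *tree* is a set of nodes closed under prefixes. A *path* is an infinite sequence all of whose finite prefixes are nodes, and $[R]$ is the set of paths through the tree $R$. An *$i$-branch* of a path $x$ is an infinite set of prefixes of $x$ that is linearly ordered by $\le_i$ and closed downwards under $\le_i$. Let $B_1(x)$ be the set of finite prefixes of $x$. Take intersections at limits, and put
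$$B_{i+1}(x)=\{\rho\in B_i(x):\rho\le_{i+1}\pi\text{ for all but finitely many }\pi\in B_i(x)\}.$$

**Lemma 23** *A path $x$ has an $i$-branch iff $B_i(x)$ is infinite. In that case $B_i(x)$ is its only $i$-branch.*

*Proof.* We use induction on $i$; the case $i=1$ is clear. Let $C$ be an $(i+1)$-branch. Its downward $\le_i$-closure is an $i$-branch, so it equals $B_i(x)$. Lemma 22(c) gives $C\subseteq B_{i+1}(x)$. Each member of $B_{i+1}(x)$ is $\le_{i+1}$ some member of $C$, so equality holds. Conversely, suppose that $B_{i+1}(x)$ is infinite. It is closed downwards, and any two of its members have a common $\le_{i+1}$-upper bound. So it is an $(i+1)$-branch.

Let $\lambda$ be a limit. By the inductive hypothesis, any $\lambda$-branch is included in $B_\lambda(x)$. If $B_\lambda(x)$ is infinite, it is a $\lambda$-branch by Lemma 22(b), and it properly includes no other. ∎

Call $x$ *regular* if $B_\kappa(x)$ is infinite. In that case write $x^*$ for $B_\kappa(x)$, listed in increasing order. For a node $\sigma$, let $\sigma^*$ be the list of all $\rho\le_\kappa\sigma$. The relation $\rho\in B_i(x)$ is $\Sigma^0_{i+1}$, uniformly in $i$. Hence regularity is $\Pi^0_{\kappa+2}$.

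**Definition 24** *An* embedding *of a tree $R$ is a map $E$ from $R$ to nodes that fixes $()$, preserves $\subset$, and satisfies the following for all $i$ and all $\pi\in R$.*

- *(E1) If $\sigma\le_i\pi$, then $E(\sigma)\le_iE(\pi)$.*
- *(E2) If $\rho\le_iE(\pi)$, then the shortest $\sigma\subseteq\pi$ with $\rho\subseteq E(\sigma)$ satisfies $\sigma\le_i\pi$.*

Embeddings are closed under composition. They act continuously on paths by $E(x)=\bigcup_nE(x_{|n})$.

**Lemma 25** *Let $E$ be an embedding of $R$, and let $x\in[R]$. Then $E(x)$ is regular iff $x$ is. In that case $E(x)^*$ is the downward $\le_\kappa$-closure of $E(x^*)$.*

*Proof.* By (E1), if $B$ is an $i$-branch of $x$, then the downward $\le_i$-closure of $E(B)$ is an $i$-branch of $E(x)$. It remains to show that $x$ is regular if $E(x)$ is.

For $\rho\subset E(x)$, let $c(\rho)$ be the shortest $\sigma\subset x$ with $\rho\subseteq E(\sigma)$. The map $c$ is finite-to-one, so it suffices to show that it sends $B_i(E(x))$ into $B_i(x)$ for all $i$. This is clear for $i=1$ and passes to limits. If it holds for $i$, then $B_i(x)$ is infinite, so $E(B_i(x))\subseteq B_i(E(x))$. Hence each $\rho\in B_{i+1}(E(x))$ satisfies $\rho\le_{i+1}E(\pi)$ for almost all $\pi\in B_i(x)$. By (E2), $c(\rho)\in B_{i+1}(x)$. ∎

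We define jump operators $J_a$ for ordinal notations $a$. Put $J_0(Z)=Z'$. For $a>0$, let $a[0],a[1],\dots$ be the fundamental sequence of $a$ if $a$ is a limit, and the constant sequence of its predecessor otherwise. Put
$$Z_0=Z,\qquad Z_{m+1}=J_{a[m]}(Z_m),\qquad J_a(Z)=\bigoplus_mZ_m.$$
Up to uniform Turing equivalence, $J_a$ is the $\omega^a$-th jump. A reduction of $Y$ to $Z$ effectively yields one of $J_a(Y)$ to $J_a(Z)$.

Relative to any oracle, each number $e$ indexes a *co-r.e. tree*, namely the set of nodes with no prefix in the $e$-th r.e. set. The proof of the next lemma follows the plan of [16] and [6]. The additional point is that the map is an embedding for all the orders $\le_i$, while the jump is controlled along $\le_\kappa$.

**Lemma 26** *Let $a$ be a notation, $n\in\mathbb N$, $Z\subseteq\mathbb N$, and let $R$ be a tree co-r.e. in $J_a(Z)$. There are a tree $S$ co-r.e. in $Z$ and an embedding $E:R\to S$ such that:*

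1. *$E$ is the identity on nodes of length at most $n$;*
2. *$E$ maps $[R]$ onto $[S]$;*
3. *$E$ is the restriction of a partial $J_a(Z)$-recursive function;*
4. *a single reduction computes $J_a(E(x)^*\oplus Z)$ from $x^*\oplus J_a(Z)$, for all regular $x\in[R]$.*

*Indices for $S$, $E$ and the reduction can be computed from $a$, $n$ and an index for $R$, independently of $Z$.*

*Proof.* We use effective transfinite recursion on $a$. Let $R^\circ$ consist of the nodes $\sigma$ no prefix of which is enumerated out of $R$ within $\max(0,|\sigma|-n)$ steps. This is a $J_a(Z)$-recursive tree that includes $R$ and has the same paths.

*Case $a=0$.* Say that a node $\mu$ *settles* $e$ if machine $e$ on input $e$ halts with oracle $\mu^*\oplus Z$, reading only within $\mu^*$, or if it does so for no node $\nu\ge_\kappa\mu$ in place of $\mu$. This property persists upwards along $\le_\kappa$. Using $Z'$, we can find above any node, in the order $\le_\kappa$, one that settles $e$.

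Define $G$ on all nodes, recursively in $Z'$, starting with $G(())=()$. For $\nu=\sigma\star(j,p,\ell)$, put
$$\nu'=G(\sigma)\star(j,|G(\sigma_{|p})|,\ell).$$
This is a node, by (E1) for $\sigma$. If $|\nu|\le n$, let $G(\nu)=\nu'$, which equals $\nu$. Otherwise choose $G(\nu)\ge_\kappa\nu'$ settling all $e<|\nu|$.

The $i$-parent of $\nu'$ is the image of the $i$-parent of $\nu$, and $\nu'\le_iG(\nu)$. This gives (E1). For (E2), let $\rho\le_iG(\nu)$. If $|\rho|\ge|\nu'|$, the shortest prefix in question is $\nu$. Otherwise $\rho$ is $\le_i$ the $i$-parent of $\nu'$, and we apply (E2) to the $i$-parent of $\nu$. So $G$ is an embedding.

Let $R'$ be the set of prefixes of members of $G(R^\circ)$. The entry that follows $G(\sigma)$ in $G(\nu)$ determines the one-step extension $\nu$ of $\sigma$. Decoding step by step shows that $R'$ is $Z'$-recursive and that $[R']=G([R^\circ])$.

Fix a $Z$-recursive approximation $(R'_t)$ converging to $R'$. For a node $\mu$, let $w(\mu)$ be the least $t\ge|\mu|$, if any, such that all prefixes of $\mu$ are in $R'_t$. Obtain $H(\mu)$ from $\mu$ by replacing the label $\ell$ of its $m$-th entry with $\langle\ell,w(\mu_{|m})\rangle$, for $n<m\le|\mu|$, provided that these values are defined.

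The map $H$ is partial $Z$-recursive and is defined on $R'$. It changes only labels, so it is an embedding. Its range $S$ is a $Z$-recursive tree. If $w(y_{|m})$ is defined for all $m>n$, then every prefix of the path $y$ is in infinitely many $R'_t$, so $y\in[R']$. Hence $[S]=H([R'])$.

The restriction $E$ of $H\circ G$ to $R$ satisfies 1–3. For 4, note that $E(x)^*$ is uniformly recursive in $G(x)^*\oplus Z$. Given $e$, take $\sigma\in x^*$ with $|\sigma|>\max(n,e)$. Then $G(\sigma)$ belongs to $G(x)^*$ and settles $e$. So $e\in(G(x)^*\oplus Z)'$ iff machine $e$ halts on $e$ with oracle $G(\sigma)^*\oplus Z$, which $Z'$ can decide.

*Case $a>0$.* The nodes of $R^\circ$ of length at most $n+m$ can be decided from $Z_m$, uniformly in $m$, because $m$ steps of computation consult only the columns $Z_0,\dots,Z_m$.

By the recursion theorem, there are trees $R_m$, uniformly co-r.e. in $Z_m$, such that
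$$R_m=\{\sigma:\ \sigma_{|n+m}\in R^\circ,\text{ and either }|\sigma|\le n+m\text{ or }\sigma\in S_m\},$$
where $(S_m,E_m)$ is the result of the lemma for $a[m]$, $n+m$, $Z_m$ and $R_{m+1}$. The theorem applies because every number indexes a tree, and an index for the right-hand side can be computed from $m$ and any index for $R_{m+1}$.

The trees $R_m$ and $R^\circ$ agree up to length $n+m$, and $E_m$ does not alter the first $n+m$ entries of a node. So $E_m$ maps $R_{m+1}$ into $R_m$, and it maps $[R_{m+1}]$ onto $[R_m]$. For $\sigma\in R$, put
$$F_m(\sigma)=E_m\circ\dots\circ E_{k-1}(\sigma),$$
where $k\ge m$ and $n+k\ge|\sigma|$. The value does not depend on $k$. The $F_m$ are embeddings, uniformly partial recursive in $J_a(Z)$, and $F_m=E_m\circ F_{m+1}$. Take $S=R_0$ and $E=F_0$. Then 1 and 3 hold.

For 2, let $y_0\in[R_0]$. Choose successively $y_{m+1}\in[R_{m+1}]$ with $E_m(y_{m+1})=y_m$. The paths $y_m$ and $y_{m+1}$ share their first $n+m$ entries, and these form a node of $R^\circ$. So the $y_m$ converge to some $x\in[R]$. For all $m$,
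$$E(x_{|n+m})=E_0\circ\dots\circ E_{m-1}((y_m)_{|n+m})\subset y_0.$$
Hence $E(x)=y_0$.

For 4, let $x$ be regular and put $y_m=F_m(x)$. Let $Y_0=y_0^*\oplus Z$ and $Y_{m+1}=J_{a[m]}(Y_m)$. Then $Y_m\le_Ty_m^*\oplus Z_m$ uniformly in $m$, by induction, since
$$Y_{m+1}\le_TJ_{a[m]}(E_m(y_{m+1})^*\oplus Z_m)\le_Ty_{m+1}^*\oplus Z_{m+1}.$$
By Lemma 25, $y_m^*$ is uniformly recursive in $x^*\oplus J_a(Z)$. Therefore so is $\bigoplus_mY_m=J_a(E(x)^*\oplus Z)$. ∎

### 6.3 Bounded languages

Let $\mathcal W$ now consist of all expansions of the standard model of arithmetic by a unary predicate $P$. Let $\mathcal D=\{P(\overline n),\neg P(\overline n):n\in\mathbb N\}$ and $\mathcal F=\emptyset$. This is learning from informants. We identify $\mathcal B$ and $\mathcal W$ with $2^{\mathbb N}$. All formulas are decided, and Proposition 19 applies when $\mathcal L=\mathcal L_{\rm hyp}$.

Call $\mathcal L$ *bounded* if there is a recursive $\delta$ such that $\|\psi\|$ is $\Sigma^0_\delta$ for all $\psi\in\mathcal L$. The first-order language is bounded. So is every fragment that belongs to $\mathbb A$, and $\mathcal L_{\rm hyp}$ is the union of these fragments.

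**Proposition 27** *Let $\mathcal L$ be bounded, and let $\alpha$ be a nonnull recursive ordinal. Some countable $\Pi^0_{2\cdot\alpha+3}$ subset of $2^{\mathbb N}$ is not $\tau_\alpha$-open.*

*Proof.* Write $2j$ for the ordinal product $2\cdot j$, so that $2(j+1)=2j+2$. Put $\kappa=2\alpha+1$.

*The tree.* Read labels as ordinals at most $\omega^{\alpha+1}$. The *weight* $\mathrm{wt}(\sigma)$ of a nonempty node is its label, and $\mathrm{wt}(())=\omega^{\alpha+1}$. Let $R$ be the recursive tree of those nodes all of whose nonempty prefixes $\sigma\star(j,p,\ell)$ satisfy
$$\ell<\mathrm{wt}(\sigma_{|p})\quad\text{or}\quad(j,p,\ell)=(1,|\sigma|,\mathrm{wt}(\sigma)).$$

Let $X$ be the set of regular paths through $R$. For $x\in X$, weights do not increase along $x^*$. Their final value is the *weight* of $x$. Once it is reached, only entries of the second kind are appended. So $x$ is determined by a node, and $X$ is countable.

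For $\sigma\in R$, let $X_\sigma=\{x\in X:\sigma\in x^*\}$. This set contains a path of every weight $r<\mathrm{wt}(\sigma)$: append $(1,|\sigma|,r)$ and continue with entries of the second kind. Unions of sets $X_\sigma$ are called *finely open*. They form a topology that refines the product topology.

*The set.* Let $\delta$ bound $\mathcal L$. Apply Lemma 26 with $Z=\emptyset$, $n=1$ and $\omega^a>\delta$, obtaining $S$ and $E$. Code entries by numbers, and let $\iota(y)=0^{y(0)}10^{y(1)}1\cdots$. Put $h(x)=\iota(E(x))$ for $x\in X$. Let $u=\omega^\alpha+\alpha$, let $\sigma_0$ be the node with the single entry $(1,0,u)$, and put
$$A=\{\iota(y):y\in[S],\ y\text{ is regular, and }\sigma_0\in y^*\}.$$
This set is $\Pi^0_{\kappa+2}$. By Lemmas 25 and 26, it is included in $h(X)$, so it is countable. Since $E$ fixes the nodes of length 1, (E1), (E2) and Lemma 25 give $h^{-1}(A)=X_{\sigma_0}$.

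Let $t_j$ be the topology $\{h^{-1}(O):O\in\tau_j\}$ on $X$. It suffices to show that $X_{\sigma_0}$ is not $t_\alpha$-open.

*The topologies $t_j$.* Let $\psi\in\mathcal L$. By part 4 of Lemma 26, a single machine with oracle $x^*\oplus J_a(\emptyset)$ decides whether $h(x)\in\|\psi\|$. It reads a finite part of $x^*$, so $h^{-1}(\|\psi\|)$ is finely open. Since $h$ is continuous, $t_1$-open sets are open in the product topology. By induction on $j$, all $t_j$-open sets are finely open.

Call $O\subseteq X$ *$j$-resolvable* if every nonempty $Y\subseteq X$ has a nonempty relatively $t_j$-open subset that is included in $O$ or disjoint from $O$. Such sets are closed under finite intersections. The difference of an increasing sequence of $t_j$-open sets is $j$-resolvable: intersect $Y$ with the first member that meets it, if there is one. Hence $t_{j+1}$ has a base of finely open $j$-resolvable sets.

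*Claim.* Let $1\le j\le\alpha$. Let $x\in X$ have weight at least $\omega^j$, and let $O$ be a $t_j$-open set containing $x$. Then every sufficiently long $\sigma\in x^*$ has the following property:

$(*)$ if $\pi\in R$, $\sigma\le_{2j}\pi$, $r\ge\omega^j$ and $r+j\le\mathrm{wt}(\pi)$, then $O\cap X_\pi$ contains a path of weight $r$.

We prove the claim by induction on $j$. For $j=1$ and $\sigma$ long enough, $O$ contains all members of $X$ that extend $\sigma$, so $X_\pi\subseteq O$. For limit $j$, the set $O$ includes a $t_{j'}$-open neighbourhood of $x$ for some $j'<j$, and the claim for $j'$ applies.

Assume the claim for $j$, and consider $j+1\le\alpha$. We may suppose that $O$ is finely open and $j$-resolvable. Let $\sigma\in x^*$ be long enough that $X_\sigma\subseteq O$. Let $\pi\in R$ and $r$ satisfy $\sigma\le_{2j+2}\pi$, $r\ge\omega^{j+1}$ and $r+j<\mathrm{wt}(\pi)$. Put
$$Y_0=\{y\in X_\sigma: y\text{ has weight }\omega^j\text{ and }\pi\le_{2j+1}\rho\text{ for some }\rho\in y^*\},$$
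$$Y_1=\{y\in X_\pi:y\text{ has weight }r\}.$$
Then $Y_0\subseteq O$ and $Y_1\ne\emptyset$. We show that each of these sets is included in the $t_j$-closure of the other.

Let $y\in Y_1$, and let $O'$ be a $t_j$-open set containing $y$. Take $\rho\in y^*$ with $\pi\le_\kappa\rho$, long enough for the claim applied to $y$ and $O'$. We have $\sigma\le_{2j+2}\rho$ and $\omega^j+j<\omega^{j+1}\le\mathrm{wt}(\sigma)$. So
$$\nu=\rho\star(2j+1,\ |\sigma|,\ \omega^j+j)$$
is a node of $R$. It satisfies $\rho\le_{2j+1}\nu$ and $\sigma\le_\kappa\nu$. By the claim for $j$, the set $O'\cap X_\nu$ contains a path of weight $\omega^j$. This path lies in $Y_0$, since $\pi\le_{2j+1}\nu$.

Now let $y\in Y_0$, and let $O'$ be a $t_j$-open set containing $y$. Take $\rho\in y^*$ with $\pi\le_{2j+1}\rho$, long enough for the claim applied to $y$ and $O'$. Since $r+j<\mathrm{wt}(\pi)$,
$$\nu=\rho\star(2j,\ |\pi|,\ r+j)$$
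is a node of $R$. It satisfies $\rho\le_{2j}\nu$ and $\pi\le_\kappa\nu$. By the claim for $j$, the set $O'\cap X_\nu$ contains a path of weight $r$. This path lies in $Y_1$.

Thus every nonempty relatively $t_j$-open subset of $Y_0\cup Y_1$ meets both $Y_0$ and $Y_1$. By resolvability, one such subset is included in $O$ or disjoint from $O$. It meets $Y_0$, so it is included in $O$. Hence $O$ meets $Y_1$, and the claim is proved.

*End of the proof.* Suppose that $X_{\sigma_0}$ is $t_\alpha$-open. Choose $x\in X_{\sigma_0}$ of weight $\omega^\alpha$, and a nonempty $\sigma\in x^*$ satisfying $(*)$ for $j=\alpha$ and $O=X_{\sigma_0}$. The node $\pi=\sigma\star(2\alpha,0,u)$ belongs to $R$, and $\sigma\le_{2\alpha}\pi$. By $(*)$ with $r=\omega^\alpha$, the set $X_{\sigma_0}\cap X_\pi$ is nonempty. But $\sigma_0$ and $\pi$ are distinct nodes with $\kappa$-parent $()$, so they lie on no common $\kappa$-branch. This is a contradiction. ∎

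**Corollary 28** *For every bounded language $\mathcal L$ and every nonnull $n\in\mathbb N$, there is a first-order sentence $\varphi$ with countably many models in $\mathcal W$ such that:*

- *an ordinary classifier positively classifies $\mathcal B$ in the limit following $\varphi$;*
- *in the language $\mathcal L_{\rm hyp}$, $\varphi$ is $\Sigma^{\mathcal P}_{2,1}$;*
- *in the language $\mathcal L$, $\varphi$ is not $\Sigma^{\mathcal P}_{n,\beta}$ for any $\beta$.*

*Proof.* Apply Proposition 27 with $\alpha=n+1$. The resulting set $A$ is arithmetical, so $A=\|\varphi\|$ for a first-order sentence $\varphi$. The third clause follows from Proposition 7. As $A$ is countable, it is $\mathbf\Sigma^0_2$, and Proposition 19 gives the second clause.

For the first, fix an enumeration of $A$. Output 1 when the first member of $A$ consistent with the data exists and is the same as at the previous step. Give no output otherwise. On an environment for $T$, this classifier outputs 1 at almost all steps iff $T\in A$. ∎

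Every first-order sentence has a finite level in this paradigm. Indeed, negation costs at most one level, and an existential sentence is the disjunction of its instances. So the gap in Corollary 28 is as large as it can be for first-order sentences.

In the first-order language, an arithmetical singleton is $\tau_2$-open, being closed and definable. The case $\alpha=2$ of Proposition 27 thus yields a countable arithmetical set with a member that is not an arithmetical singleton, which is Harrington's counterexample. The higher cases show that no fixed finite number of rounds of Definition 6 produces all countable arithmetical sets.

## 7 Conclusion

Logical complexity is Borel complexity, and also a measure of classification, as soon as the language is rich enough. This holds for all formulas and at all countable levels and layers. The one further requirement is that each inference use finitely many facts, and this is automatic on the first two levels.

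The richness of the language cannot be dispensed with. In arithmetic with a free predicate, the hyperarithmetical language gives every first-order sentence its Borel level, while every bounded language overestimates that level by arbitrarily large finite amounts. For undecided formulas even the hyperarithmetical language falls short. We have not determined how large a language they require.
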